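# Adaptive Allocation and Parallel Acquisition: Optimal Recovery Guarantees for Arbitrary Sensor Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for compressed sensing with $C$ sensors lose a factor of up to $C$ unless the sensor profiles are incoherent or the signal is evenly distributed. We ask whether both assumptions can be dropped if the data decide how many measurements each sensor takes. In the first half of the paper we show that they can. For all jointly isometric profiles, a simple feedback rule recovers an $s$-sparse vector in $\mathbb{R}^N$, stably and robustly, from $O(s\log(eN/s)+C\log C)$ subgaussian measurements in total. For Gaussian sensing and general convex regularizers, the leading term is four times the single-sensor threshold. In the second half we show that the factor four is optimal among rules driven by the sensors' misfits, already for basis pursuit. We also show that the loss of a factor $C$ returns for fixed allocations, for uniform recovery and for Hadamard sampling.

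## I. Introduction

In parallel acquisition [1], [2], a signal $x\in\mathbb{R}^N$ is observed by $C$ sensors. Sensor $c$ applies a matrix $\tilde A_cH_c$, where $\tilde A_c\in\mathbb{R}^{m_c\times N}$ is random and $H_c\in\mathbb{R}^{N\times N}$ is a fixed *sensor profile*. We consider *distinct* sampling, in which the $\tilde A_c$ are independent, under the *joint isometry condition*
$$
C^{-1}\sum_{c=1}^C H_c^*H_c=I. \tag{1}
$$
Chun, Li and Adcock [1] call a recovery guarantee optimal if the total $m=\sum_cm_c$ is linear in the sparsity $s$ and carries no factor depending on $C$. They take $m_c=m/C$ and obtain such guarantees when the $H_c$ have bounded norms. For other profiles they identify clustering as the obstruction, since the signal may lie where few sensors can see it. They avoid this by passing to *sparse and distributed* signals.

We keep the sparse model and ask a different question. Suppose that the sensing vectors stay random, but the numbers $m_c$ may be chosen during acquisition. Is (1) alone then enough for optimal recovery?

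The difficulty is that overlapping profiles are coupled through the reconstruction. A sensor can fit its data badly because other sensors are undersampled, and the measurements spent on it cannot be taken back.

### A. Applications

The question is relevant when each measurement has a cost and the receiver can request more from individual sensors. Wireless sensor networks and multi-view imaging, both discussed in [1], are examples. There the profiles are set by the environment, while the allocation is under the user's control.

### B. Contributions

We answer the question affirmatively, up to an additive cost per sensor that cannot be avoided. For all profiles satisfying (1) and each $x$, the rule of §II gives
$$
\|x-\hat x\|_2\lesssim \frac{\sigma_s(x)_1}{\sqrt s}+\eta
\qquad\text{from}\qquad
m\gtrsim s\log(eN/s)+C\log(2C/\epsilon) \tag{2}
$$
measurements, with probability at least $1-\epsilon$. Here $\eta$ is the noise level. The rule increases $\sqrt{m_c}$ in proportion to the misfit of sensor $c$ on held-out data, and it does not use $s$.

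For Gaussian sensing the leading term is $4\delta$, where $\delta$ is the statistical dimension that locates the single-sensor phase transition [4]. Section III proves that no misfit-driven rule improves the factor 4. Section IV gives lower bounds for arbitrary procedures.

The closest earlier guarantees are those of Chun and Adcock [3], which sharpen [1]. They require $m\gtrsim\max_c\|H_c\|_{2\to2}^2\, s\log(2N/s)$, or a similar condition with column norms and further logarithms. Both prefactors can equal $C$ under (1). Adcock, Boyer and Brugiapaglia [5] optimize the sampling distribution given information on the support, and study an adaptive version numerically. For one sensor, held-out data are used to estimate the error and decide when to stop in [6], [7]. Adaptive compressed sensing in the usual sense, as in [8], designs the sensing vectors themselves, which is not allowed here.

Several ingredients are borrowed. Lemma 1 uses the pair of Gaussian processes of Akhtiamov et al. [9], together with standard arguments from convex recovery [10], [11]. The reuse of held-out data in Lemma 2 is in the spirit of [12]. The proof of Theorem 3 resembles the perceptron argument [13], and a factor 4 is familiar from online allocation with quadratic costs [14]. The construction in §III is modelled on the extremal martingales for Doob's $L^2$ maximal inequality.

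### C. Notation

We write $\sigma_s(x)_1$ for the $\ell_1$-distance from $x$ to the $s$-sparse vectors, and $P_I$ for the coordinate projection onto $I$. Put $B_c=C^{-1/2}H_c$ and
$$
\rho(r)=\big(\|B_cr\|_2\big)_{c=1}^C .
$$
By (1), $\langle r,r'\rangle=\sum_c\langle B_cr,B_cr'\rangle$ and $\|\rho(r)\|_2=\|r\|_2$. For a nonempty closed convex set $\mathcal P\subset\mathbb{R}^N$, let
$$
h_{\mathcal P}(r)=\sup_{p\in \mathcal P}\langle p,r\rangle,\qquad
d(\mathcal P)=\mathbb{E}\operatorname{dist}^2(g,\mathcal P),\qquad g\sim N(0,I).
$$
If $\mathcal D$ is the descent cone of a convex function $f$ at $x$, its statistical dimension is $\delta(f,x)=d(\mathcal D^\circ)$. Constants implied by $\lesssim$ and $\gtrsim$ depend only on the subgaussian parameter $\alpha$ below.

## II. Adaptive distinct sampling: Nonuniform recovery

### A. Setup

After rescaling, the $i$th measurement of sensor $c$ is
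$$
y_{c,i}=\langle\tilde a_{c,i},B_cx\rangle+e_{c,i}.
$$
As in [1, §III], the $\tilde a_{c,i}$ are independent and isotropic, and $\mathbb{E}\exp\langle \tilde a_{c,i},v\rangle\le\exp(\alpha\|v\|_2^2)$ for all $v$. *Gaussian sensing* means $\tilde a_{c,i}\sim N(0,I)$. Let $\tilde A_c^k$ be the matrix with rows $\tilde a_{c,1},\dots,\tilde a_{c,k}$, and let $y_c^k$ be the corresponding data.

Measurements are taken in consecutive blocks of length $q$. The noise is fixed in advance, and on each block of sensor $c$ its norm is at most $\eta_c\sqrt q$. We set $\eta=(\sum_c\eta_c^2)^{1/2}$, which matches the normalization of [1] when the allocation is equal.

Let $f:\mathbb{R}^N\to\mathbb{R}$ be convex with bounded sublevel sets. Given an allocation $k=(k_1,\dots,k_C)$, the decoder solves
$$
\min_z f(z)\quad\text{subject to}\quad\|\tilde A_c^{k_c}B_cz-y_c^{k_c}\|_2\le\eta_c\sqrt{k_c},\quad c=1,\dots,C. \tag{3}
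$$
Ties are broken by a fixed measurable rule that uses only the data in (3).

**Allocation rule.** Fix a budget $m\ge2qC$. Each sensor has a score $u_c$, initially $0$, and a level $\ell_c=\lfloor u_c\rfloor+1$. Round $t$ proceeds as follows.

1. If $q(\|\ell\|_2^2+C)>m$, stop and return $\hat x=\sum_{t'<t}\theta_{t'}z_{t'}\big/\sum_{t'<t}\theta_{t'}$.
2. Put $k_c=q\ell_c^2$. Each sensor extends its record to $k_c+q$ measurements and holds out the last $q$. Let $z_t$ solve (3).
3. Each sensor reports $b_{t,c}$, the root mean square of $\langle\tilde a_{c,i},B_cz_t\rangle-y_{c,i}$ over its held-out block. If $b_t=0$, stop and return $\hat x=z_t$.
4. Put $\theta_t=\min\{(\ell_c-u_c)/b_{t,c}:b_{t,c}>0\}$ and replace $u$ by $u+\theta_tb_t$.

At most $m$ measurements are taken, including those held out. Step 4 raises at least one level, so (3) is solved at most $\sqrt{Cm/q}\le m$ times.

### B. Nonuniform recovery guarantee

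Throughout this section, $0<\epsilon<1$ and $L=\log(2m/\epsilon)$. Since the allocation depends on the data, we first need an inequality that holds for all allocations at once.

**Lemma 1 (Simultaneous bound for all allocations).** *There is $\kappa\ge1$, depending only on $\alpha$ and equal to $1$ for Gaussian sensing, with the following property. For each nonempty compact convex $\mathcal P$ there is a deterministic $w\in\mathbb{R}_+^C$ with*
$$
\|w\|_2\le\sqrt{d(\mathcal P)}+9\sqrt{CL}
$$
*such that, with probability at least $1-\epsilon/2$,*
$$
\kappa^{-1}\sum_c\sqrt{k_c}\,\rho_c(r)\le\sum_c\|\tilde A_c^{k_c}B_cr\|_2+\langle w,\rho(r)\rangle+h_{\mathcal P}(r) \tag{4}
$$
*for all $r\in\mathbb{R}^N$ and all $k\in\{1,\dots,m\}^C$.*

*Proof.* Let $g\sim N(0,I_N)$, and let $Z$ be $g$ minus its projection onto $\mathcal P$. Then
$$
\langle g,r\rangle\le h_{\mathcal P}(r)+\langle Z,r\rangle\le h_{\mathcal P}(r)+\langle\rho(Z),\rho(r)\rangle. \tag{5}
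$$
Put $w^0=\mathbb{E}\rho(Z)$, so that $\|w^0\|_2^2\le\mathbb{E}\|Z\|_2^2=d(\mathcal P)$. Each $\rho_c(Z)$ is a $1$-Lipschitz function of $g$. We take $\tau=\sqrt{6L}$ and $w_c=w_c^0+3\tau+1$, which gives the stated bound on $\|w\|_2$. Note that $3m^2e^{-\tau^2/2}\le\epsilon/2$. By homogeneity it suffices to prove (4) for unit vectors $r$.

*Gaussian sensing.* We use Gordon's theorem [15]. Let $X_{ij},Y_{ij}$ be centred Gaussian arrays with $\mathbb{E}Y_{ij}Y_{i'j'}\ge\mathbb{E}X_{ij}X_{i'j'}$, with equality when $i=i'$. Then $\min_i\max_j(Y_{ij}-\lambda_i)$ stochastically dominates $\min_i\max_j(X_{ij}-\lambda_i)$ for any deterministic $\lambda_i$. This extends to the compact index sets below by approximation with finite nets.

Take $i=(r,k)$ and $j=(v_1,\dots,v_C)$, where $v_c\in\mathbb{R}^m$ is a unit vector supported on the first $k_c$ coordinates. With further independent standard Gaussians $\zeta_c\in\mathbb{R}$ and $g_c\in\mathbb{R}^m$, set
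$$
Y_{ij}=\sum_c\big(\langle v_c,\tilde A_c^mB_cr\rangle+\zeta_c\rho_c(r)\big),\qquad
X_{ij}=\sum_c\rho_c(r)\langle v_c,g_c\rangle-\langle g,r\rangle .
$$
The difference of the covariances is
$$
\sum_c\big(\rho_c(r)\rho_c(r')-\langle B_cr,B_cr'\rangle\big)\big(1-\langle v_c,v_c'\rangle\big)\ge0,
$$
and it vanishes when $r=r'$.

By Gaussian concentration, outside an event of probability $C(m+1)e^{-\tau^2/2}$, we have $\rho_c(Z)\le w_c^0+\tau$ for all $c$, and the first $n$ entries of $g_c$ have norm at least $\sqrt n-1-\tau$ for all $c$ and $n\le m$. Then (5) gives, for every $i$,
$$
\max_jX_{ij}\ge\lambda_i:=\sum_c\big(\sqrt{k_c}-w_c^0-2\tau-1\big)\rho_c(r)-h_{\mathcal P}(r).
$$
The same holds for $Y$ with at least the same probability. Finally, $\max_c\zeta_c\le\tau$ outside an event of probability $Ce^{-\tau^2/2}$. This proves (4) with $\kappa=1$.

*Subgaussian sensing.* We use three results, each valid with an arbitrary deterministic offset $o(\cdot)$ inside the supremum.

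- For independent signs $\varepsilon_i$, $\mathbb{E}\sup(o+\sum_i\varepsilon_i|\psi_i|)\le\mathbb{E}\sup(o+\sum_i\varepsilon_i\psi_i)$ [16].
- There is $K_0\ge1$, depending only on $\alpha$, such that $\mathbb{E}\Phi(a)\le\mathbb{E}\Phi(K_0g)$ for every convex $\Phi$ and every centred subgaussian vector $a$ with parameter $\alpha$ [17, Thm. 1.1].
- If a centred Gaussian process $X$ has increments no larger in $L^2$ than those of another such process $X'$, then $\mathbb{E}\sup(o+X)\le\mathbb{E}\sup(o+X')$ [18].

Define
$$
\psi_{c,i}(r,k)=\mathbf 1_{\{i\le k_c\}}k_c^{-1/2}\langle\tilde a_{c,i},B_cr\rangle,\qquad
\Omega(r)=h_{\mathcal P}(r)+\sum_c(w_c^0+2\tau)\rho_c(r).
$$
Then $\sum_i|\psi_{c,i}|\le\|\tilde A_c^{k_c}B_cr\|_2$. Isotropy, bounded fourth moments and Hölder's inequality give $\sum_i\mathbb{E}|\psi_{c,i}|\ge c_0\sqrt{k_c}\rho_c(r)$, where $c_0\in(0,1]$ depends only on $\alpha$. Let
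$$
\Psi=\sup_{\|r\|_2\le1,\;k}\Big\{\sum_{c,i}\big(\mathbb{E}|\psi_{c,i}|-|\psi_{c,i}|\big)-2K_0\Omega(r)\Big\},
$$
which is nonnegative, as $r=0$ shows. We symmetrize, apply the first result, and apply the second to each $\varepsilon_{c,i}\tilde a_{c,i}$ in turn. This gives
$$
\mathbb{E}\Psi\le2K_0\,\mathbb{E}\sup_{r,k}\Big\{\sum_c\langle \bar g_{c,k_c},B_cr\rangle-\Omega(r)\Big\},
$$
where $\bar g_{c,n}=n^{-1/2}\sum_{i\le n}g_{c,i}$ and the $g_{c,i}$ are independent standard Gaussian vectors.

For $n\le n'$ and $\varrho=\sqrt{n/n'}$,
$$
\mathbb{E}\big(\langle\bar g_{c,n},v\rangle-\langle\bar g_{c,n'},v'\rangle\big)^2=\varrho\|v-v'\|_2^2+(1-\varrho)\big(\|v\|_2^2+\|v'\|_2^2\big).
$$
The increments are therefore dominated by those of $\langle g,r\rangle+\sum_c\rho_c(r)\zeta_{c,k_c}$, where the $\zeta_{c,n}$ are independent standard Gaussians. By the third result, (5) and $\rho_c(r)\le1$,
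$$
\mathbb{E}\Psi\le2K_0\sum_c\mathbb{E}\Big[(\rho_c(Z)-w_c^0-\tau)_++\max_{n\le m}(\zeta_{c,n}-\tau)_+\Big]\le2K_0C(m+1)e^{-\tau^2/2}.
$$
Markov's inequality gives $\Psi\le2K_0$ with probability at least $1-\epsilon/2$. Since $\sum_c\rho_c(r)\ge1$ for unit $r$, (4) follows with $\kappa=2K_0/c_0$. ∎

A held-out block is used in many rounds and influences the later estimates. The next lemma shows that its reports nevertheless remain accurate.

**Lemma 2 (Reuse of held-out data).** *Let $0<\omega<1$ and $q\gtrsim\omega^{-2}L$. With probability at least $1-\epsilon/2$, every report satisfies*
$$
|b_{t,c}-\rho_c(z_t-x)|\le\omega\rho_c(z_t-x)+\eta_c . \tag{6}
$$

*Proof.* Fix a sensor $c$ and a level $j\le m$. Let $V$ be the $q\times N$ matrix of sensing vectors that $c$ holds out at level $j$. Consider a modified run in which $c$ reports $0$ whenever its level is $j$. In that run $c$ never passes level $j$ and $V$ is never read. Its estimates, of which there are at most $m$, are therefore independent of $V$.

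We claim that every estimate computed in the true run while $\ell_c=j$ is also computed in the modified run. The runs agree until $c$ reaches level $j$. Suppose that in some round they have the same levels, with $\ell_c=j$, and the same scores apart from $u_c$. They then compute the same estimate, and all other sensors make the same reports. If the true run continues with $\ell_c=j$, the minimum in Step 4 was attained by another sensor. Both runs then use the same $\theta_t$ and raise the same levels. The claim follows by induction.

For fixed $v$, the inequality $\big|q^{-1/2}\|Vv\|_2-\|v\|_2\big|\le\omega\|v\|_2$ fails with probability at most $2\exp(-c_1\omega^2q)$, where $c_1>0$ depends only on $\alpha$ [19, Lem. 9.8]. Apply this to $v=B_c(z-x)$ for each estimate $z$ of the modified run, and take a union bound over at most $m^3$ triples $(c,j,z)$. The noise changes a report by at most $\eta_c$. ∎

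**Theorem 3 (Nonuniform recovery for arbitrary sensor profiles).** *Suppose that (1) holds. Let $x\in\mathbb{R}^N$ and $0<\gamma\le1$, let $\mathcal P$ be nonempty, compact and convex, and put*
$$
\beta=\max\{h_{\mathcal P}(z-x):f(z)\le f(x)\}.
$$
*There is $K$, depending only on $\alpha$, such that if*
$$
q\ge K\gamma^{-2}L,\qquad m\ge(4+\gamma)\kappa^2d(\mathcal P)+K\gamma^{-1}qC, \tag{7}
$$
*then with probability at least $1-\epsilon$ the allocation rule returns $\hat x$ with*
$$
\|x-\hat x\|_2\lesssim\gamma^{-1}\big(\beta/\sqrt m+\eta\big).
$$
*If $\beta=\eta=0$, then on the same event it stops in Step 3 with $\hat x=x$.*

*Proof.* Take $\omega=\gamma/40$ and work on the events of Lemmas 1 and 2. We have $4(1+\omega)^3(1-\omega)^{-4}\le4+\gamma$ and $(a+b)^2\le(1+\omega)a^2+(1+\omega^{-1})b^2$. Hence, for $K$ large enough, (7) implies
$$
\sqrt m-2\sqrt{qC}-2\kappa\frac{1+\omega}{1-\omega}\|w\|_2\ge\omega\sqrt m. \tag{8}
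$$

Let $\ell_t$ be the vector of levels in round $t$, and write $\rho_t=\rho(z_t-x)$. Since $x$ is feasible for (3), we have $f(z_t)\le f(x)$ and $\sum_c\|\tilde A_c^{k_c}B_c(z_t-x)\|_2\le2\eta\sqrt m$. Thus (4) gives
$$
\sqrt q\,\langle\ell_t,\rho_t\rangle\le\kappa\big(\langle w,\rho_t\rangle+\beta+2\eta\sqrt m\big). \tag{9}
$$
If the rule stops in Step 3, then (6) gives $\|x-\hat x\|_2\le\eta/(1-\omega)$, as required.

Suppose that it stops in Step 1. Put $\Theta=\sum_t\theta_t$ and $\bar\rho=\sum_t\theta_t\rho_t$, and let $u=\sum_t\theta_tb_t$ be the final score. The triangle inequality in each sensor, followed by (6), gives
$$
\Theta\|x-\hat x\|_2\le\|\bar\rho\|_2\le\frac{\|u\|_2+\Theta\eta}{1-\omega}. \tag{10}
$$
In round $t$, the score of sensor $c$ grows by $\theta_tb_{t,c}$ without exceeding $\ell_{t,c}$. Therefore $\frac12\|u\|_2^2\le\sum_t\theta_t\langle\ell_t,b_t\rangle$. Using (6), (9) and $\sqrt q\|\ell_t\|_2\le\sqrt m$, we obtain
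$$
\tfrac12\sqrt q\,\|u\|_2^2\le(1+\omega)\kappa\Big(\|w\|_2\|\bar\rho\|_2+\Theta(\beta+2\eta\sqrt m)\Big)+\Theta\eta\sqrt m. \tag{11}
$$
The stopping condition and $\|\ell-u\|_2\le\sqrt C$ give $\sqrt q\|u\|_2\ge\sqrt m-2\sqrt{qC}$. Insert this and (10) into (11). By (8), which also gives $\|w\|_2\le\sqrt m$,
$$
\omega\sqrt m\,\|u\|_2\lesssim\Theta\big(\beta+\eta\sqrt m\big).
$$
The error bound now follows from (10). If $\beta=\eta=0$, this inequality forces $u=0$. That is impossible after a completed round, so the rule must have stopped in Step 3. ∎

**Corollary 4 (Sparse vectors and exact recovery).** *Suppose that (1) holds and $q\ge K\gamma^{-2}L$. After enlarging $K$, each of the following holds with probability at least $1-\epsilon$.*

*(a) If $f=\|\cdot\|_1$, $1\le s\le N$ and*
$$
m\ge(8+2\gamma)\kappa^2\,s\log(eN/s)+K\gamma^{-1}qC,
$$
*then $\|x-\hat x\|_2\lesssim\gamma^{-1}\big(\sigma_s(x)_1/\sqrt s+\eta\big)$.*

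*(b) If the sensing is Gaussian, $\eta=0$ and $m\ge(4+\gamma)\delta(f,x)+K\gamma^{-1}qC$, then the rule stops in Step 3 with $\hat x=x$.*

*Proof.* For (a), let $S$ index $s$ entries of $x$ of largest magnitude and put $\tau=\sqrt{2\log(N/s)}$. Take
$$
\mathcal P=\{p:\|p\|_\infty\le\tau,\ p_j=\tau\operatorname{sgn}(x_j)\text{ for }j\in S\},
$$
with $\operatorname{sgn}(0)=1$. Then $\beta\le2\tau\sigma_s(x)_1$. Since $\mathbb{E}(|g_1|-\tau)_+^2\le e^{-\tau^2/2}$,
$$
d(\mathcal P)\le s(1+\tau^2)+Ne^{-\tau^2/2}=2s\log(eN/s).
$$
Moreover $\beta/\sqrt m\le\sigma_s(x)_1/\sqrt s$, so Theorem 3 applies.

For (b), let $\mathcal P$ be the intersection of $\mathcal D^\circ$ with a centred ball so large that $d(\mathcal P)\le\delta(f,x)+1$. Then $\beta=0$. ∎

Taking $\gamma=1$ and the smallest admissible $q$ gives (2), because $L=\log(2C/\epsilon)+\log(m/C)$.

**Remark 5 (Universality and stopping).** The profiles $H_cU$ satisfy (1) for every orthogonal $U$, so (a) holds in any orthonormal sparsity basis. In (b), raising the budget with $q$ fixed does not change a run that has already stopped. The rule therefore halts within the stated number of measurements without knowing $\delta(f,x)$.

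## III. Misfit-driven allocation: Sharpness of the constant

### A. Setup

In this section the sensing is Gaussian, $\eta=0$ and $f=\|\cdot\|_1$, so that (3) is basis pursuit.

**Definition 6 (Misfit-driven rule).** Fix a precision $\omega>0$. A *misfit-driven rule* produces a coordinatewise nondecreasing sequence of distinct allocations in $\mathbb{Z}_+^C$, possibly at random. For each allocation, (3) is solved. The rule is then told, at no cost, each $\rho_c(z-x)$ rounded down to an integer power of $1+\omega$, with zero reported as zero. It sees no other data. The sensors are labelled by a uniformly random permutation that the rule does not know.

These reports satisfy (6). The rule of §II may therefore be run with them, and Corollary 4 still holds if $\omega\le\gamma/40$.

### B. Lower bound

**Theorem 7 (The factor four is optimal).** *Let $0<\gamma,\omega,\epsilon<1$. There are $s$, $C$, $N$, profiles satisfying (1) and an $s$-sparse $x$ with the following property. For every misfit-driven rule, with probability at least $1-\epsilon$, basis pursuit fails at every allocation produced whose total is at most*
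$$
m=\lfloor(8-\gamma)s\log(eN/s)\rfloor .
$$
*One may keep $s$ fixed and take $C$ arbitrarily large, with $\log N\sim C^2/2$.*

In this regime the additive term in Corollary 4 is negligible for the smallest admissible $q$. Since $\delta(\|\cdot\|_1,x)\le2s\log(eN/s)$, both Gaussian constants in that corollary, 8 and 4, are optimal among misfit-driven rules.

*Proof.* The idea is to hide a nested chain of sets of sensors. The misfits reveal each set only after the rule has paid for the preceding one.

*Step 1: Construction.* For an integer $J\ge1$, define
$$
\vartheta_j=\frac{\min(j,J)}{\min(j,J)+1},\qquad\mu_1=1,\qquad\mu_{j+1}=\sqrt{\vartheta_j}\,\mu_j+\sqrt{1-\vartheta_j}.
$$
Then $\mu_j=\sqrt j$ for $j\le J$, and afterwards $\mu_j$ increases to $\sqrt J+\sqrt{J+1}$. Hence $\mu_j^2\ge\vartheta_j/(1-\vartheta_j)$ for all $j$, and $(1-\vartheta_j)\mu_j^2\to(1+\sqrt{\vartheta_J})^2$. Choose $J$, and then $s$, so that
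$$
\sum_{j<s}(1-\vartheta_j)\mu_j^2>(4-\gamma/4)s. \tag{12}
$$

Let $C\to\infty$ through integers for which there is a chain $\{1,\dots,C\}=T_1\supset\dots\supset T_s$ with $|T_{j+1}|=\vartheta_j|T_j|$. The random labelling makes this chain uniformly random. Put $D_j=T_j\setminus T_{j+1}$ for $j<s$, and $M_j=\mu_j\sqrt{|T_j|}$. The recursion and the lower bound on $\mu_j^2$ give
$$
M_{j+1}-\vartheta_jM_j=\sqrt{(1-\vartheta_j)|T_{j+1}|}\asymp\sqrt C,\qquad M_{j+1}\le M_j. \tag{13}
$$
The vectors
$$
F_1=\frac{\mathbf 1_{T_1}}{M_1},\qquad F_{j+1}=\frac{\mathbf 1_{T_{j+1}}-\vartheta_j\mathbf 1_{T_j}}{M_{j+1}-\vartheta_jM_j} \tag{14}
$$
are orthonormal. Let $F\in\mathbb{R}^{C\times s}$ have these columns.

Put $n=\lceil e^{C^2/2+3C}\rceil$ and $N=s+Cn$, so that $m=(4-\gamma/2+o(1))sC^2$. Write $z=(z^0,z^1,\dots,z^C)$ with $z^0\in\mathbb{R}^s$ and $z^c\in\mathbb{R}^n$, and define
$$
B_cz=\big((Fz^0)_c,\ z^c,\ 0,\dots,0\big).
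$$
These profiles satisfy (1). Let $x=(x^0,0,\dots,0)$ with $x_j^0=\varsigma R^{-j}$. The numbers $\varsigma>0$ and $R$ will be chosen after $C$, with $R$ large.

*Step 2: Reduction of basis pursuit.* Write the first $n+1$ columns of $\tilde A_c^{k_c}$ as $[g\ \ G]$, where $g$ is a vector. Let $p_c$ be the solution of $Gp=g$ of least $\ell_1$-norm, which is almost surely unique, with $p_c=0$ if $k_c=0$. Put
$$
\nu_c=\|p_c\|_1,\qquad\chi_c=(1+\|p_c\|_2^2)^{1/2}.
$$
These depend only on $k_c$ and the sensing vectors of sensor $c$, and $\nu_c$ is nondecreasing in $k_c$.

With $\phi=F(x^0-z^0)$, the constraints read $Gz^c=\phi_cg$. Basis pursuit thus sets $z^c=\phi_cp_c$ and solves
$$
\min_{z^0}\ \|z^0\|_1+\sum_c\nu_c|\phi_c|. \tag{15}
$$
Its misfits are $\rho_c(z-x)=\chi_c|\phi_c|$.

We claim that, with probability $1-o(1)$,
$$
\|\nu\|_2^2\le(4-\gamma/3)s\quad\text{for all allocations of total at most }m. \tag{16}
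$$
First take $k_c=m$. For a fixed unit vector $v$ and large $C$,
$$
\mathbb{P}(\|G^*v\|_\infty<C+1)\le\exp\big(-n\,\mathbb{P}(|g_1|\ge C+1)\big)\le\exp(-e^C).
$$
The unit sphere of $\mathbb{R}^m$ has a $C^{-2}$-net of size $\exp(O(C^2\log C))$. With probability $1-o(1)$, all columns of $G$ have norm at most $C^2$, for every sensor. Hence, with probability $1-o(1)$, $\|G^*v\|_\infty\ge C\|v\|_2$ for all $v$ and all sensors. This passes to smaller $k_c$ by padding $v$ with zeros.

Linear programming duality and Gaussian concentration now give $\nu_c\le\|g\|_2/C\le(\sqrt{k_c}+C^{1/4})/C$ for all $c$ and $k_c\le m$, with probability $1-o(1)$. Thus $\|\nu\|_2\le(\sqrt m+C^{3/4})/C$, which proves (16).

*Step 3: An idealized run.* Write $\nu(T)=\sum_{c\in T}\nu_c$, and similarly for other vectors. The *stage* of an allocation is the least $j\le s$ with $\nu(T_j)<M_j$, or $s+1$ if there is none. The stage never decreases. Almost surely no equality $\nu(T_j)=M_j$ occurs, since for each fixed allocation and set $T$, the variable $\nu(T)$ is either zero or has no atoms.

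In the idealized run, the rule receives at stage $j\le s$ the rounded values of
$$
\lambda_jx_j^0\chi_c\mathbf 1_{\{c\in T_j\}},\qquad\lambda_j=1/\langle F_j,\mathbf 1_{T_j}\rangle>0. \tag{17}
$$
The run ends at stage $s+1$, or just before the total would exceed $m$.

Fix $j<s$. The allocations up to and including the first of stage greater than $j$ are determined by $T_1,\dots,T_j$, the sensing vectors and the rule's own randomness. Given these, $T_{j+1}$ is a uniformly random subset of $T_j$ of the prescribed size.

There are at most $m+1=O(C^2)$ such allocations, and on the event (16) each has $\|\nu\|_2^2\le4s$. Bernstein's inequality remains valid for sampling without replacement [20]. It shows that
$$
|\nu(T_{j+1})-\vartheta_j\nu(T_j)|\le C^{1/4} \tag{18}
$$
fails for a given one of them with probability at most $2\exp(-c_2C^{1/4})$, where $c_2>0$ depends only on $s$. So (18) holds for all of them, and for all $j<s$, with probability $1-o(1)$.

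Apply (18) to the first allocation of stage greater than $j$, and use monotonicity. Every allocation of stage greater than $j$ then satisfies
$$
\nu(T_{j+1})\ge\vartheta_jM_j-C^{1/4},\qquad\nu(D_j)\ge(1-\vartheta_j)M_j-C^{1/4}. \tag{19}
$$
At stage $s+1$ we would have
$$
\|\nu\|_2^2\ge\sum_{j<s}\frac{\nu(D_j)^2}{|D_j|}\ge\sum_{j<s}(1-\vartheta_j)\mu_j^2-o(1),
$$
contrary to (12) and (16). The idealized run therefore stays in stages $j\le s$.

*Step 4: The true run equals the idealized run.* Consider an allocation of the idealized run with stage $j\le s$. We show that the unique solution of (15) is given by
$$
\phi=\lambda_jx_j^0\mathbf 1_{T_j}+\sum_{i>j}x_i^0F_i,\qquad z^0=x^0-F^*\phi. \tag{20}
$$
This $\phi$ lies in the range of $F$, vanishes off $T_j$, and equals $\lambda_jx_j^0(1+O(1/R))>0$ on $T_j$. Also, $z_i^0=0$ for $i\ge j$, and $z_i^0>0$ for $i<j$ when $R$ is large.

We build a dual certificate $\xi\in\mathbb{R}^C$. Set $\xi=\nu$ on $T_j$. On each $D_i$ with $i<j$, let $\xi$ be a multiple of $\nu$, chosen so that $\xi(T_i)=M_i$ for all $i<j$. These multiples lie in $[0,1)$, for the following reasons.

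- For $i=j-1$, we need $\xi(D_{j-1})=M_{j-1}-\nu(T_j)$. This lies in $(0,\nu(D_{j-1}))$ because $\nu(T_j)<M_j\le M_{j-1}<\nu(T_{j-1})$.
- For $i<j-1$, we need $\xi(D_i)=M_i-M_{i+1}$. This lies in $[0,\nu(D_i))$ by (13) and (19).

By (14), $\langle F_i,\xi\rangle=1$ for $i<j$. From $\nu(T_j)<M_j$ and (19), we get $-o(1)\le\langle F_j,\xi\rangle<1$. From (18), $\langle F_i,\xi\rangle=o(1)$ for $i>j$. Hence $F^*\xi\in\partial\|z^0\|_1$ and $\xi_c\in\nu_c\,\partial|\phi_c|$ for all $c$, so (20) is optimal.

By complementary slackness, every minimizer has $z_i^0=0$ for $i\ge j$, and has $\phi_c=0$ whenever $c\notin T_j$ and $\nu_c>0$. Vectors in the range of $F$ are constant on each $D_i$, and $\nu(D_i)>0$ for $i<j$. So every minimizer has $\phi=0$ off $T_j$. For $j=1$ uniqueness is already clear. For $j>1$, the difference of two such $\phi$ lies in the span of $F_1,\dots,F_{j-1}$. It is therefore constant on $T_{j-1}$ and zero off $T_j$, so it vanishes.

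The true misfits thus equal (17) up to factors $1+O(1/R)$. Fix $C$ large. Choose $\varsigma$ so that, almost surely, none of the finitely many variables $\varsigma\lambda_j\chi_c$ (over all $j$, $c$ and $k_c\le m$) is a power of $1+\omega$. This excludes only countably many values. Let $R\to\infty$ through powers of $1+\omega$. The probability that the factors $1+O(1/R)$ change any rounded value then tends to zero.

By induction on the allocations, the two runs coincide with probability at least $1-\epsilon$, and (20) gives $z\ne x$ throughout. None of the choices depended on the rule. ∎

## IV. Beyond adaptive nonuniform recovery: Lower bounds

### A. Setup

We now allow arbitrary decoding. A *procedure with budget $m$* requests at most $m$ noiseless measurements, one at a time, and then outputs an estimate. It chooses each sensor using its own randomness and the sensing vectors and values already obtained. It is *$\epsilon$-reliable* if it recovers each fixed $s$-sparse vector exactly with probability at least $1-\epsilon$.

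### B. Necessary measurement conditions

**Proposition 8 (Partitioned profiles).** *Let $H_c=\sqrt C P_{I_c}$, where $I_1,\dots,I_C$ are consecutive intervals of length $n=N/C\ge s$. Consider a procedure with budget $m$.*

*(a) If it is $\epsilon$-reliable and fixes its allocation in advance, then $m\ge(1-\epsilon)Cs$.*

*(b) If, for some realization of all the randomness, it recovers every $s$-sparse vector, then $m\ge Cs$.*

*(c) Let $s$, $n$, $C$ be powers of two, and let the sensing vectors be independent uniformly random rows of the Sylvester–Hadamard matrix. If the procedure is $\epsilon$-reliable, then $m\ge(1-\epsilon)Cs$.*

*(d) Let $s\ge2$ and let the sensing vectors have independent Rademacher entries. If the procedure is $\epsilon$-reliable, then $m\ge C\log_2\frac1{\epsilon+1/n}$.*

*Proof.* Let $m_c$ be the number of measurements requested from sensor $c$ when the signal is $0$. For (b), if $m_c<s$ for some $c$, then a nonzero $s$-sparse vector supported in $I_c$ produces the same run as $0$.

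In the other parts, choose $c$ uniformly at random, so that $\mathbb{E}m_c\le m/C$. For (a), let $x$ be standard Gaussian on the first $s$ coordinates of $I_c$. If $m_c<s$, its conditional law given the data has no atoms. The success probability is therefore at most $\mathbb{P}(m_c\ge s)\le m/(Cs)$.

For (c) and (d), let $x=\zeta v$, where $\zeta\sim N(0,1)$ and $v\ne0$ is supported in $I_c$. If $v$ is orthogonal to the first $m_c$ sensing vectors of sensor $c$, then the run is the same as for the signal $0$. The output then does not depend on $\zeta$ and is almost surely wrong.

In (c), let $v$ be the indicator of the first $s$ coordinates of $I_c$. A random Hadamard row is not orthogonal to $v$ with probability $1/s$. Given $c$, the event $\{m_c\ge i\}$ is independent of $\tilde a_{c,i}$. A union bound shows that the success probability is at most $\mathbb{E}m_c/s$.

In (d), let $v$ be the difference of two distinct random coordinate vectors in $I_c$. The sign patterns of the first $m_c$ sensing vectors split $I_c$ into at most $2^{m_c}$ classes. The two coordinates fall in the same class with probability at least $2^{-m_c}-1/n$. Jensen's inequality gives $\epsilon\ge2^{-m/C}-1/n$. ∎

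### C. Discussion: Nonuniform versus uniform

With equal allocations, [1] finds that its uniform and nonuniform guarantees are optimal under the same condition on diagonal profiles. Feedback separates the two notions. Nonuniform recovery costs $s+C$ up to logarithms for all profiles satisfying (1), whereas uniform recovery can cost $Cs$.

Part (c) shows that subgaussian sensing cannot be replaced by the incoherent isotropic sensing of [1, §II]. Part (d) shows that the term $C\log(2C/\epsilon)$ in (2) has the correct order when $\epsilon\le1/(4C)$ and $N\ge C/\epsilon$. The leading term is needed already for $H_c=I$ and Gaussian sensing, where the allocation is immaterial and (3) has its phase transition at $\delta(f,x)$ [4].

Theorem 7 does not cover rules that inspect the profiles or the estimates themselves. We do not know whether an efficient rule of that kind can replace 4 by 1. Identical sampling is also outside the scope of these results.

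## V. Examples

### A. Diagonal sensor profiles

For the partitioned profiles of §IV, $\|H_c\|_{1\to1}^2=\|H_c\|_{2\to2}^2=C$. The sparse-vector guarantees of [1], [3] then require at least $Cs$ measurements, up to constants. So does the guarantee for sparse and distributed vectors when the support lies in a single $I_c$. By Proposition 8(a), no fixed allocation does better.

With feedback, (2) holds wherever the support lies. For $s=C$, polynomially large $N$ and fixed $\epsilon$, the total falls from at least order $C^2$ to order $C\log C$. The same upper bound holds for the banded and piecewise constant profiles of [1, §V] when they are real, with no condition on bandwidth or coherence.

### B. Circulant sensor profiles

Real circulant profiles with eigenvalues $\lambda_{c,j}$ satisfy (1) exactly when $\sum_c|\lambda_{c,j}|^2=C$ for every frequency $j$. Corollary 4 needs nothing further, and in particular no bound on the $\ell_1$-norms of the symbols. It applies, for example, to a bank of disjoint band-pass filters and a signal that is sparse in the real Fourier basis, even if a single filter passes the whole signal.

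## References

[1] I. Y. Chun, C. Li and B. Adcock, "Sparsity and parallel acquisition: Optimal uniform and nonuniform recovery guarantees," arXiv:1603.08050, 2016.

[2] I. Y. Chun and B. Adcock, "Compressed sensing and parallel acquisition," arXiv:1601.06214, 2016.

[3] I. Y. Chun and B. Adcock, "Uniform recovery from subgaussian multi-sensor measurements," arXiv:1610.05758, 2016.

[4] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[5] B. Adcock, C. Boyer and S. Brugiapaglia, "On oracle-type local recovery guarantees in compressed sensing," arXiv:1806.03789, 2018.

[6] D. M. Malioutov, S. R. Sanghavi and A. S. Willsky, "Sequential compressed sensing," arXiv:1003.0219, 2010.

[7] R. Ward, "Compressed sensing with cross validation," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

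[8] M. L. Malloy and R. D. Nowak, "Near-optimal adaptive compressed sensing," arXiv:1306.6239, 2013.

[9] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma and B. Hassibi, "A novel Gaussian min-max theorem and its applications," arXiv:2402.07356, 2024.

[10] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[11] J. A. Tropp, "Convex recovery of a structured signal from independent random linear measurements," in *Sampling Theory, a Renaissance*, Birkhäuser, 2015.

[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "The reusable holdout: Preserving validity in adaptive data analysis," *Science*, vol. 349, 2015.

[13] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symp. Math. Theory of Automata*, 1962.

[14] Z. Huang and A. Kim, "Welfare maximization with production costs: A primal dual approach," in *Proc. SODA*, 2015.

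[15] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[16] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *J. Mach. Learn. Res.*, vol. 4, 2003.

[17] R. van Handel, "On the subgaussian comparison theorem," arXiv:2512.18588, 2025.

[18] R. A. Vitale, "Some comparisons for Gaussian processes," *Proc. Amer. Math. Soc.*, vol. 128, 2000.

[19] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
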